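# Metrizable Generators: Which GAN Updates Can Learn from Every Discriminator?

Claude

*Autonomous unpublished manuscript*

## Abstract

The generator of a generative adversarial network (GAN) is trained against discriminators that are rarely optimal. We ask when every discriminator with a positive *advantage*, meaning that it scores real data higher on average, moves the generator closer to the data in one fixed divergence. For smooth, linear and invertible update rules on a convex family of laws of dimension at least three, this holds for all targets exactly when the rule is mirror descent up to a change of time. The standard particle update fails this test. The three conditions of the Slicing Adversarial Network (SAN) do not give it a nonconstant, weakly continuous Lyapunov function.

We then repair the update by differentiating the discriminator's score with respect to the latent variable instead of the output. Consider a nonparametric one-step generator, any target on a compact convex set $K$, and arbitrary 1-Lipschitz discriminators. An exact step of size $\eta$ lowers a fixed divergence, which controls the Wasserstein distance, by at least $\eta$ times the advantage minus $O(\eta^2)$. From a specified initialization, the average advantage over $T$ steps is at most $3w(K)/\sqrt T$, where $w(K)$ is the Gaussian width. For every $K$ and large $T$, this is optimal up to a universal constant among rules that see only the discriminators. An explicit version, using only backpropagation and Gaussian averaging, loses a factor $O(\sqrt{\log T})$.

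## 1 Introduction

A GAN (Goodfellow et al., 2014) learns a target distribution $\nu$ by moving a generator distribution $\mu$ in directions supplied by a discriminator $f$. When the discriminator is optimal, this amounts to descending a divergence. In practice one can usually verify only that the advantage
$$d_f(\nu,\mu):=\mathbb E_\nu f-\mathbb E_\mu f$$
is positive.

Takida et al. (2024) asked whether non-optimal discriminators still bring $\mu$ closer to $\nu$. They proposed three conditions on the discriminator, namely *direction optimality*, *separability* and *injectivity*, and designed SAN around them. Their distance is built from the current feature map, so it changes whenever the discriminator does. Progress in one step can then be undone in the next. This paper asks for one divergence that serves all discriminators, which makes metrizability a property of the generator's update.

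**Definition 1.1 (Metrizable update).** An update is *metrizable* if, for every target $\nu$, some function $D(\nu,\cdot)$ of the generator's law strictly decreases during continuous-time training whenever the advantage is positive. If $D$ may be infinite, this is required where it is finite.

**Question 1.2.** Which updates are metrizable, and can a one-step generator follow one?

We formulate the question in Sec. 3 and classify linear update rules in Sec. 4. The classification excludes the standard update $\dot g=(\nabla f)\circ g$ of a generator $g$ and leads to
$$\dot g=\nabla(f\circ g). \tag{1}$$
Sec. 5 shows that the exact flow of (1) is metrizable for all targets on a compact convex set, including singular ones, and has the optimal rate. Sec. 6 nearly attains this rate with an explicit formula that needs no optimization or sampling oracle, although the discriminators need not be concave. The results concern nonparametric generators and exact expectations.

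**Table 1.** Guarantees without an optimal discriminator.

| Update | Discriminators | Fixed Lyapunov function | Average advantage |
|---|---|---|---|
| Standard | SAN conditions | No nonconstant weakly continuous one, for non-atomic targets | Need not vanish |
| (1), exact | 1-Lipschitz | Transport divergence (2) | $\le 3w(K)/\sqrt T$ |
| (1), explicit | 1-Lipschitz | Its extension to nonconvex potentials | $O\big(w(K)\sqrt{\log T/T}\big)$ |

## 2 Preliminaries

### 2.1 Notations

Let $K\subset\mathbb R^n$ be compact and convex, with more than one point, and let $\mathcal P(K)$ be the probability measures on it. The vectors $Z$ and $\xi$ are independent standard Gaussians in $\mathbb R^n$, and $\gamma$ is the standard Gaussian density on $\mathbb R$. Set
$$\sigma_K(z)=\max_{x\in K}\langle x,z\rangle,\qquad w=w(K)=\mathbb E\,\sigma_K(Z).$$
A ball of radius $r$ has $w\le r\sqrt n$. Restricting the maximum to two points gives $\operatorname{diam}K\le\sqrt{2\pi}\,w$.

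The conjugate of a function $\psi$, convex or not, is $\psi^*(y)=\sup_z\{\langle y,z\rangle-\psi(z)\}$. The Wasserstein distance $W_1(\nu,\mu)$ is the largest advantage of a 1-Lipschitz function.

### 2.2 Problem Formulation in GANs

A one-step generator is a map $g$, and $\mu$ is the law of $g(Z)$. Gradient ascent of $\mathbb Ef(g(Z))$ in $L^2$ gives the *standard update* $\dot g=(\nabla f)\circ g$, or equivalently $\dot\mu=-\operatorname{div}(\mu\nabla f)$.

A discriminator satisfies the *SAN conditions* if $f=\langle\omega,h\rangle$, where

- $h$ is bounded and injective (injectivity);
- $\omega=d_h(\nu,\mu)/|d_h(\nu,\mu)|$ (direction optimality);
- $\nu(f\le t)\le\mu(f\le t)$ for all $t$ (separability).

### 2.3 A Transport Divergence

By Brenier's theorem (1991), each $\mu\in\mathcal P(K)$ is the law of $\nabla\psi_\mu(Z)$ for a convex function $\psi_\mu$, unique up to an additive constant. Let $C(\nu)\ge0$ be the maximum of $\mathbb E\langle Z,Y\rangle$ over couplings with $Y\sim\nu$. Define
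$$\mathcal E_\nu(\psi)=\mathbb E\psi(Z)+\mathbb E_\nu\psi^*,\qquad \mathcal D(\nu,\mu)=\mathcal E_\nu(\psi_\mu)-C(\nu). \tag{2}$$
The inequality $\psi(z)+\psi^*(y)\ge\langle y,z\rangle$ gives $\mathcal E_\nu(\psi)\ge C(\nu)$. Its equality case gives $\mathcal D(\mu,\mu)=0$. Thus $\mathcal D$ takes values in $[0,\infty]$ and depends only on the two laws. Since $\sigma_K^*=0$ on $K$, we have $\mathcal E_\nu(\sigma_K)=w$ for every $\nu\in\mathcal P(K)$.

## 3 Formulation of Question 1.2

Let $\mathcal M$ be a convex set of probability measures and let $V$ be the span of their differences, with $3\le\dim V\le\infty$. Assume that $\mu+tv\in\mathcal M$ for small $|t|$ whenever $\mu\in\mathcal M$ and $v\in V$. A *slice* is a nonempty intersection of $\mathcal M$ with a finite-dimensional affine subspace of $\mathcal M+V$. Let $\mathcal F$ be a linear space of integrable discriminators, identified when they agree as functionals on $V$.

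**Definition 3.1 (Linear update rule).** A *linear update rule* is a family of linear bijections $R_\mu:\mathcal F\to V$ such that
$$G_\mu(v,v'):=\int (R_\mu^{-1}v)\,dv'$$
is smooth in $\mu$ on every slice and $G_\mu(v,v)>0$ for $v\ne0$. A *training path* is a smooth curve in a slice, together with the discriminators determined by $\dot\mu_t=R_{\mu_t}f_t$.

Positivity says that the generator raises its score. We do not assume that $G$ is symmetric. The advantage along a training path is $G_\mu(\dot\mu,\nu-\mu)$. One example is the standard update on smooth positive densities on a torus.

The rule is *mirror descent up to a change of time* if $G_\mu=\kappa(\mu)\nabla^2H(\mu)$ for functions $\kappa>0$ and $H$ that are smooth on slices.

## 4 Conditions for Metrizability

### 4.1 Classification of Linear Updates

**Theorem 4.1.** *For a linear update rule, the following are equivalent.*

1. *For every $\nu\in\mathcal M$, some function $D(\nu,\cdot):\mathcal M\to\mathbb R$, with no regularity assumed, strictly decreases along every training path with positive advantage.*
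2. *No $\nu\in\mathcal M$ admits a closed training path with everywhere positive advantage.*
3. *The rule is mirror descent up to a change of time.*

*If these conditions fail, there is a slice in which almost every target admits such a closed path.*

The proofs are in Appx. A. The idea is that the advantage is a one-form on $\mathcal M$. The absence of cycles makes this form integrable, and integrability for all targets at once forces a Hessian.

### 4.2 The Standard Update

**Proposition 4.2.**

*(i) On smooth positive densities on a torus, the standard update is not metrizable.*

*(ii) Let $K$ be a ball, let $\nu\in\mathcal P(K)$ be non-atomic, and let $D:\mathcal P(K)\to\mathbb R$ be weakly continuous. Suppose that $D$ is non-increasing along every standard flow in $K$ that starts from a smooth density and uses smooth discriminators satisfying the SAN conditions at all times. Then $D$ is constant.*

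Part (ii) covers the Wasserstein distances to $\nu$, their sliced versions, and maximum mean discrepancies with continuous kernels.

### 4.3 From Metrizability to Optimal Transport

One might try to repair the standard update by preconditioning each sample's gradient. If the generator is determined by its law, the preconditioner must have a specific form.

**Proposition 4.3.** *Consider a metrizable linear rule on smooth positive densities on a torus, where $\mathcal F$ consists of all smooth functions modulo constants. Suppose it is implemented by generators $g_\mu$, one for each law, through*
$$\dot g_\mu(z)=A_\mu(z)\nabla f(g_\mu(z)),$$
*with $A_\mu(z)$ symmetric positive definite. Assume that $g_\mu(z)$ and $(R_\mu^{-1}v)(x)$ are smooth in $(\mu,x)$ on slices, and fix $\mu_0$.*

*Then there are functions $F_\mu$ independent of $z$, and locally defined functions $c_z$ independent of $\mu$, with the following property. For each $z$, each slice through $\mu_0$, and all $\mu$ near $\mu_0$ in that slice, $g_\mu(z)$ is a nondegenerate local maximizer of $F_\mu-c_z$. At that point,*
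$$\kappa(\mu)A_\mu(z)=(\nabla^2c_z-\nabla^2F_\mu)^{-1}.$$

These are the local optimality conditions for transport with cost $c_z(x)$. The simplest Euclidean cost is $c_z(x)=-\langle z,x\rangle$. It corresponds to $g=\nabla\psi$ and $\kappa A=\nabla^2\psi$, which is update (1) up to a change of time.

## 5 Does the Modified Update Minimize a Distance?

For $g=\nabla\psi$, update (1) is the gradient of the Hamilton–Jacobi equation $\dot\psi=f(\nabla\psi)$. Its solutions develop kinks, across which the generator jumps. A moving kink transfers probability between separated modes without carrying samples through the region between them.

For convex Lipschitz $\psi$, the viscosity solution at time $\eta$ is given by Hopf's formula (Bardi & Evans, 1984):
$$\psi^+=(\psi^*-\eta f)^*. \tag{3}$$
We take (3), with $\psi=\psi_\mu$, as the definition of the *exact step*. We write $\mu^+$ for the law of $\nabla\psi^+(Z)$.

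**Theorem 5.1 (Metrizability).** *For all $\mu,\nu\in\mathcal P(K)$, every 1-Lipschitz $f$ and every $\eta>0$, we have $\mu^+\in\mathcal P(K)$ and*
$$\mathcal D(\nu,\mu^+)\le\mathcal D(\nu,\mu)-\eta\,d_f(\nu,\mu)+\tfrac94\eta^2w. \tag{4}$$
*Moreover,*
$$W_1(\nu,\mu)^2\le9w\,\mathcal D(\nu,\mu),\qquad W_1(\mu,\mu^+)\le\tfrac92\eta w. \tag{5}$$

Neither law needs a density. Iterating the theorem gives a rate and convergence of the last iterate.

**Corollary 5.2.** *Let $\nu\in\mathcal P(K)$. Start from $\psi_0=\sigma_K$ and take exact steps with 1-Lipschitz discriminators $f_k$, which may be chosen adaptively.*

*(i) If $\eta=2/(3\sqrt T)$, then $\frac1T\sum_{k<T}d_{f_k}(\nu,\mu_k)\le 3w/\sqrt T$.*

*(ii) Let the step sizes be deterministic, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Suppose that*
$$\mathbb E[d_{f_k}(\nu,\mu_k)\mid f_0,\dots,f_{k-1}]\ge\chi\big(W_1(\nu,\mu_k)\big)$$
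*for some nondecreasing $\chi\ge0$ that is positive on $(0,\infty)$. Then $W_1(\nu,\mu_k)\to0$ almost surely.*

The function $\chi$ may be arbitrarily small, so the discriminators may be arbitrarily far from optimal. The rate in (i) cannot be improved on any set $K$.

**Theorem 5.3 (Optimality).** *There is a universal $c>0$ such that the following holds for every $K$ and all $T\ge T_0(K)$. For any deterministic rule choosing $\mu_k$ from $f_0,\dots,f_{k-1}$, there are $\nu\in\mathcal P(K)$ and 1-Lipschitz discriminators whose average advantage is at least $c\,w(K)/\sqrt T$.*

## 6 An Explicit Update

The exact step involves a maximization. We now remove it. The standard discrete update replaces $g(z)$ by $g(z)+\eta(\nabla f)(g(z))$. We continue the backpropagation to the latent variable and average over a small perturbation of that variable:
$$g_{k+1}(z)=\mathbb E\Big[\big(g_k+\eta\nabla(f_k\circ g_k)\big)(z+s\xi)\Big]. \tag{6}$$
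The initialization is $g_0(z)=\mathbb E\nabla\sigma_K(z+s\xi)$. For the unit ball, this is a smoothed normalization $z/|z|$.

Let $P\psi(z)=\mathbb E\psi(z+s\xi)$. Then $g_k=\nabla P\psi_k$, where
$$\psi_0=\sigma_K,\qquad \psi_{k+1}=P\psi_k+\eta f_k(\nabla P\psi_k). \tag{7}$$
These potentials are not assumed to stay convex.

**Theorem 6.1.** *Let $T\ge2$, $s=T^{-1/2}$ and $\eta=(2T\log T)^{-1/2}$. Let $f_0,\dots,f_{T-1}$ be any 1-Lipschitz functions on $\mathbb R^n$, and let $\mu_k$ be the law of $g_k(Z)$. For every $\nu\in\mathcal P(K)$ and $k<T$,*
$$\mathcal E_\nu(\psi_{k+1})\le\mathcal E_\nu(\psi_k)-\eta\Big(d_{f_k}(\nu,\mu_k)-w\sqrt{\tfrac{2\log T}{T}}-\tfrac{5w}T\Big). \tag{8}$$
*Consequently,*
$$\frac1T\sum_{k<T}d_{f_k}(\nu,\mu_k)\le w\Big(\sqrt{\tfrac{8\log T}{T}}+\tfrac5T\Big).$$

For example, suppose the data lie in the unit ball, and the discriminator always has advantage at least $\varepsilon\in(0,1]$ while the generator is unsatisfactory. With $T=O\big(n\varepsilon^{-2}\log(2n/\varepsilon)\big)$, some iterate is satisfactory.

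**Consequences for SAN.** If $h_k$ is 1-Lipschitz and $\omega_k$ is direction optimal, the advantage equals $|d_{h_k}(\nu,\mu_k)|$. This is the divergence $\mathrm{FM}^*_{h_k}$ of Takida et al. Corollary 5.2(i) and Theorem 6.1 bound its average however the features are trained, without injectivity or separability.

Suppose also that one coordinate of $h_k$ is a fixed positive multiple of $\cos(\langle\theta,x\rangle+b)/(1+|\theta|)$, with a fresh standard Gaussian $\theta$ and uniform phase $b$. The expected absolute advantage of this coordinate is continuous in $\mu$. It is positive for $\mu\ne\nu$, by uniqueness of Fourier transforms. Compactness of $\mathcal P(K)$ then supplies a function $\chi$ for Corollary 5.2(ii). With exact steps, this SAN converges almost surely to every target on $K$.

## 7 Conclusion

Whether a non-optimal discriminator helps depends on how the generator responds to it. Among linear update rules, only time-changed mirror descent turns every positive advantage into progress in a fixed divergence. A nonparametric one-step generator acquires this property by following the gradient with respect to its latent variable. On compact convex sets, the exact step has the optimal worst-case rate, and an explicit step comes within a factor $O(\sqrt{\log T})$ of it.

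## Appendix A. Proofs

### A.1 Proof of Theorem 4.1

The implication 1⇒2 is immediate. For 3⇒1, take $D(\nu,\mu)=H(\nu)-H(\mu)-\mathrm dH_\mu(\nu-\mu)$. Its derivative along a training path is
$$-\nabla^2H(\dot\mu,\nu-\mu)=-d_f(\nu,\mu)/\kappa(\mu).$$

For 2⇒3, fix $\mu_0$ and a slice of dimension at least three through it. Use affine coordinates $p$ for $\mu$ and $q$ for $\nu$, with basis $(e_i)$. The one-forms $\theta_i=G(\cdot,e_i)$ form a coframe, by positivity. The advantage is $\alpha^q(\dot p)$, where
$$\alpha^q=\sum_i(q^i-p^i)\theta_i .$$

**Step 1: integrability.** Suppose $\alpha^q\wedge\mathrm d\alpha^q\ne0$ at some point. Restrict to a three-dimensional affine subspace on which this remains true. By Darboux's theorem for contact forms, there are local coordinates centered at that point with $\alpha^q=\mathrm dx_3+x_1\mathrm dx_2$. For small $r$, the closed curve
$$x_1=r\cos t,\qquad x_2=r\sin t,\qquad x_3=-x_1x_2/2$$
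has constant advantage $r^2/2>0$. Condition 2 therefore gives $\alpha^q\wedge\mathrm d\alpha^q=0$ for all $p$ and $q$.

**Step 2: varying the target.** Put $a=q-p$ and $\Omega=\sum_i\mathrm dp^i\wedge\theta_i$. Then
$$\Big(\sum_ia^i\theta_i\Big)\wedge\Big(\sum_ja^j\mathrm d\theta_j-\Omega\Big)=0.$$
At fixed $p$ this is a polynomial identity in $a$. Its linear part says that $\theta_i\wedge\Omega=0$ for all $i$. In dimension at least three this forces $\Omega=0$, so $G$ is symmetric.

Its quadratic part says that $\theta_i\wedge\mathrm d\theta_k+\theta_k\wedge\mathrm d\theta_i=0$. Taking $i=k$ gives $\mathrm d\theta_i=\sum_{j\ne i}b_{ij}\theta_j\wedge\theta_i$ for smooth functions $b_{ij}$. For distinct $i,j,k$, the coefficient of $\theta_j\wedge\theta_i\wedge\theta_k$ gives $b_{ij}=b_{kj}$. Hence a single smooth one-form $\beta$ satisfies
$$\mathrm d\theta_i=\beta\wedge\theta_i\quad\text{for all }i.$$

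Differentiating gives $\mathrm d\beta\wedge\theta_i=0$ for all $i$, so $\mathrm d\beta=0$. The slice is convex, so $\beta=\mathrm d\log\kappa$ for some $\kappa>0$. Each $\theta_i/\kappa$ is closed and thus equals some $\mathrm dH_i$. Symmetry of $G$ makes $\sum_iH_i\,\mathrm dp^i$ closed, and its primitive $H$ satisfies $G=\kappa\nabla^2H$.

**Step 3: joining the slices.** Any representation $G=\kappa\nabla^2H$ implies $\mathrm d\theta_i=\mathrm d\log\kappa\wedge\theta_i$, which determines $\mathrm d\log\kappa$. The pair $(\kappa,H)$ is therefore unique once we require $\kappa(\mu_0)=1$, $H(\mu_0)=0$ and $\mathrm dH_{\mu_0}=0$. These pairs agree on nested slices, and any two slices lie in a third. They define $\kappa$ and $H$ on all of $\mathcal M$.

Finally, if condition 3 fails, Steps 2 and 3 show that $\alpha^q\wedge\mathrm d\alpha^q$ is a nonzero polynomial in $q$ at some point $p$ of some slice. The construction in Step 1 applies to almost every $q$. ∎

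### A.2 Proof of Proposition 4.2

**(i)** Use the torus $(\mathbb R/2\pi\mathbb Z)^n$ with normalized volume. Here $G_\mu(v,v')=\int\mu\,\nabla\phi_v\cdot\nabla\phi_{v'}$, where $-\operatorname{div}(\mu\nabla\phi_v)=v$. Differentiating the inverse of this elliptic operator gives
$$\partial_uG(v,v')=-\int u\,\nabla\phi_v\cdot\nabla\phi_{v'} .$$
At $\mu=1$, take $u=\cos x_1$, $v=\cos2x_1$ and $v'=\cos3x_1$. These are mutually $G$-orthogonal. If $G=\kappa\nabla^2H$, then $\partial_uG(v,v')$ and $\partial_vG(u,v')$ both equal $\kappa\nabla^3H(u,v,v')$. Their actual values are $-1/24$ and $-1/12$. Theorem 4.1 gives the claim.

**(ii)** First, every bounded separable $f$ with positive advantage satisfies all three SAN conditions. Let $\iota$ be the coordinatewise $\tanh$, and set
$$h=\Big(f,\ \iota-\frac{d_\iota(\nu,\mu)}{d_f(\nu,\mu)}f\Big),\qquad\omega=(1,0).$$
Then $h$ is bounded and injective, $f=\langle\omega,h\rangle$, and $d_h=(d_f,0)$.

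Take $N\ge2$ distinct interior points $x_1,\dots,x_N$. Choose disjoint closed balls $B_1,B_2$ in the interior of $K$, centered at $x_1,x_2$, that avoid the other points and satisfy $\nu(B_1\cup B_2)<1/N$. Let $B_1'$ be the concentric open ball with half the radius of $B_1$.

Given distinct $x,x'\in B_1'$, choose a smooth $f:\mathbb R^n\to[0,1]$ such that

- $f=1$ outside $B_1\cup B_2$;
- $f=0$ near $x_2$;
- $\nabla f$ is a constant positive multiple of $x'-x$ on $B_1'$.

Start from narrow smooth bumps of mass $1/N$ at $x,x_2,\dots,x_N$. The flow of $\nabla f$ translates the first bump to $x'$ and fixes the others. Throughout this motion,
$$\nu(f\le t)<1/N\le\mu(f\le t)\qquad(0\le t<1).$$
Thus $f$ is separable and has positive advantage.

Shrinking the bumps and using continuity shows that moving an atom from $x$ to $x'$ does not increase $D$. Exchanging $x$ and $x'$ gives equality. On uniform measures with $N$ distinct interior atoms, $D$ is therefore locally constant in each atom, and hence locally constant. This set of measures is connected, so $D$ has one value $c_N$ on it.

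Letting atoms merge gives $c_N=c_{NN'}=c_{N'}$. These measures are weakly dense, so $D$ is constant. ∎

If $f$ is instead constant on $B_1'$, the generator never moves and the advantage stays positive, as recorded in Table 1.

### A.3 Proof of Proposition 4.3

By Theorem 4.1, $G=\kappa\nabla^2H$. With $\mu_t=\mu_0+t(\mu-\mu_0)$, define
$$F_\mu=\int_0^1\kappa(\mu_t)^{-1}R_{\mu_t}^{-1}(\mu-\mu_0)\,dt .$$
Then $\int F_\mu\,dv=(\mathrm dH_\mu-\mathrm dH_{\mu_0})(v)$ for all $v\in V$. The derivative of $F_\mu$ in the direction $R_\mu f$ is therefore $f/\kappa$, up to a constant.

Fix $z$, and put $x(\mu)=g_\mu(z)$ and $\pi(\mu)=\nabla F_\mu(x(\mu))$. The chain rule gives
$$\mathrm d\pi=\big(\nabla^2F_\mu(x)+(\kappa A_\mu(z))^{-1}\big)\,\mathrm dx. \tag{9}$$

Enlarge the slice to contain the velocities of $n$ discriminators with independent gradients at $x(\mu_0)$. Then $x(\cdot)$ is a submersion near $\mu_0$. By (9), $\pi$ is constant on its local fibers, so $\pi$ is a smooth function of $x$. That function has a symmetric Jacobian, and hence equals $\nabla c_z$ locally. Its germ does not depend on the slice, because any two slices lie in a third.

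At $x(\mu)$ we now have $\nabla(F_\mu-c_z)=0$ and $\nabla^2(F_\mu-c_z)=-(\kappa A_\mu(z))^{-1}$. ∎

### A.4 Proof of Theorem 5.1

The following lemma replaces a worst-case perturbation by a Gaussian one at no cost in the dimension.

**Lemma A.1.** *If $B:\mathbb R^n\to[0,\infty)$ is convex and $B(0)=0$, then $\max_{|v|\le\eta}B(v)\le\frac92\mathbb EB(\eta\xi)$.*

*Proof.* Let the maximum $m$ be attained at $v_0$, and assume $m>0$. Take $q\in\partial B(v_0)$. Since $0=B(0)\ge m-\langle q,v_0\rangle$, we have $\eta|q|\ge m$. Put $t=\langle q/|q|,\xi\rangle$. On the event $t\ge1$,
$$B(\eta\xi)\ge m+\langle q,\eta\xi-v_0\rangle\ge m+\eta|q|(t-1)\ge mt .$$
Thus $\mathbb EB(\eta\xi)\ge m\,\mathbb E[t\mathbf 1_{t\ge1}]=m\gamma(1)\ge\frac29m$. ∎

Write $\psi=\psi_\mu$. Its gradients lie in $K$, so $\psi(z+v)-\psi(z)\le\sigma_K(v)$ and $\psi^*=\infty$ outside $K$. The function $\psi^+$ is a finite-valued supremum of affine functions with slopes in $K$. Hence $\mu^+\in\mathcal P(K)$, and $\psi^+$ is its Brenier potential. By (3),
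$$(\psi^+)^*\le\psi^*-\eta f. \tag{10}$$

At a point $z$ where $\psi$ is differentiable, set $g=\nabla\psi(z)$ and $B_z(v)=\psi(z+v)-\psi(z)-\langle g,v\rangle$. The Lipschitz condition gives
$$\eta f(x)\le\eta f(g)+\max_{|v|\le\eta}\langle v,x-g\rangle .$$
Substitute this into (3) and exchange the suprema over $x$ and $v$:
$$\psi^+(z)\le\psi(z)+\eta f(g)+\max_{|v|\le\eta}B_z(v).$$
Since $Z+\eta\xi$ has the law of $\sqrt{1+\eta^2}\,Z$,
$$\mathbb EB_Z(\eta\xi)=\mathbb E\big[\psi(\sqrt{1+\eta^2}Z)-\psi(Z)\big]\le(\sqrt{1+\eta^2}-1)\,w\le\tfrac12\eta^2w. \tag{11}$$
Lemma A.1 now gives $\mathbb E\psi^+(Z)\le\mathbb E\psi(Z)+\eta\mathbb E_\mu f+\frac94\eta^2w$. Adding the $\nu$-integral of (10) proves (4).

For the first bound in (5), choose $f$ attaining $W_1(\nu,\mu)$, take $\eta=2W_1(\nu,\mu)/(9w)$, and use $\mathcal D(\nu,\mu^+)\ge0$. For the second, apply (4) with $\nu=\mu$ to get $\mathcal D(\mu,\mu^+)\le\frac94\eta^2w$, and then use the first bound. ∎

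### A.5 Proof of Corollary 5.2

Since $\mathcal D(\nu,\mu_0)\le w$, summing (4) gives
$$\sum_{k<T}\eta_kd_{f_k}(\nu,\mu_k)\le w+\tfrac94w\sum_{k<T}\eta_k^2 .$$
This proves (i).

For (ii), put $r_k=W_1(\nu,\mu_k)$. Taking expectations shows that $\sum_k\eta_k\chi(r_k)<\infty$ almost surely. On this event $\liminf r_k=0$.

Suppose that $\limsup r_k>2r$ for some $r>0$. Then there are infinitely many disjoint intervals on which $r_k$ falls from above $2r$ to its first value below $r$. By (5), $|r_{k+1}-r_k|\le\frac92w\eta_k$. Each interval therefore contributes at least $2r\chi(r)/(9w)$ to the sum, which is a contradiction. ∎

### A.6 Proof of Theorem 5.3

We use the following form of the majorizing measure theorem (Talagrand, 1987; see also Mendel & Naor, 2013). There is a universal $C$ such that every finite $S\subset\mathbb R^n$ has a subset $U$ with an ultrametric $\rho$ satisfying
$$\rho(x,x')\le|x-x'|\le C\rho(x,x'),\qquad w(U)\ge w(S)/C.$$
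Apply it to a finite $S\subset K$ with $w(S)\ge w(K)/2$.

For each integer $j$, the closed $\rho$-balls of radius $2^j$ partition $U$. Give every ball at every level an independent random sign, and let $\epsilon_j(x)$ be the sign of the ball containing $x$. Choose $J$ with $2^J\ge\operatorname{diam}K$, and set
$$F(x)=\tfrac14\sum_{j\le J}2^j\epsilon_j(x).$$
Two points lie in different balls exactly when $2^j<\rho(x,x')$. Therefore
$$|F(x)-F(x')|\le\rho(x,x'),\qquad\mathbb E|F(x)-F(x')|^2\ge\rho(x,x')^2/32 .$$

Extend $F$ to a bounded 1-Lipschitz function on $\mathbb R^n$ by the truncated McShane formula, and multiply it by an independent sign. Let the $f_k$ be independent copies of the result. Since $\mu_k$ is independent of $f_k$, we have $\mathbb E\int f_k\,d\mu_k=0$. Hence
$$\frac1{\sqrt T}\,\mathbb E\max_{y\in U}\sum_{k<T}d_{f_k}(\delta_y,\mu_k)=\mathbb E\max_{y\in U}\frac1{\sqrt T}\sum_{k<T}f_k(y).$$

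The right side does not depend on the rule. By the central limit theorem and bounded second moments, it converges to the expected maximum of the Gaussian vector with the covariance of $F$. The Sudakov–Fernique inequality bounds this limit below by $w(U)/(\sqrt{32}\,C)$. For large $T$, some realization of the discriminators and some target $\delta_y$ give the claim. ∎

### A.7 Proof of Theorem 6.1

Put $a=s/\eta=\sqrt{2\log T}$ and $\lambda=\gamma(a)/a^3$. Since $T\ge2$,
$$\lambda\le\frac{1}{\sqrt{2\pi}\,(2\log2)^{3/2}\,T}\le\frac1{4T}.$$
The bound $\gamma(a+t)\le\gamma(a)e^{-at}$ gives
$$\frac1a\int_0^\infty t\,\gamma(a+t)\,dt\le\lambda,\qquad\int_0^\infty t^2\gamma(a+t)\,dt\le2\lambda. \tag{12}$$
For a Lipschitz function $r$ and a point $z$, Gaussian integration by parts provides a unit vector $e$ with
$$Pr(z)-\eta|\nabla Pr(z)|=\mathbb E\big[(1-\langle e,\xi\rangle/a)\,r(z+s\xi)\big]. \tag{13}$$

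**Step 1: the slopes stay bounded.** Define $K_0=K$ and $K_{k+1}=K_k+\lambda(K_k-K_k)$. We claim that
$$\psi_k(z+v)-\psi_k(z)\le\sigma_{K_k}(v)\quad\text{for all }z,v. \tag{14}$$
This holds for $k=0$. Assume it for $k$, fix $v$, and set
$$r(z)=\sigma_{K_k}(v)-\psi_k(z+v)+\psi_k(z).$$
Then $0\le r\le\sigma_{K_k}(v)+\sigma_{K_k}(-v)$. By (12), the negative part of the weight in (13) has mean at most $\lambda$. Since $f_k$ is 1-Lipschitz, (7) gives
$$\begin{aligned}
\psi_{k+1}(z+v)-\psi_{k+1}(z)&\le\sigma_{K_k}(v)-Pr(z)+\eta|\nabla Pr(z)|\\
&\le\sigma_{K_k}(v)+\lambda\big(\sigma_{K_k}(v)+\sigma_{K_k}(-v)\big)=\sigma_{K_{k+1}}(v).
\end{aligned}$$
This proves (14). For $k\le T$ we have $K\subset K_k$ and
$$w(K_k)=(1+2\lambda)^kw\le\exp(1/2)\,w\le 2w,\qquad\operatorname{diam}K_k\le\sqrt{2\pi}\exp(1/2)\,w\le5w .$$

**Step 2: the data term.** We have $\psi_0^*=0$ on $K$. Fix $y\in K$, assume inductively that $\psi_k^*(y)$ is finite, and set
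$$r(z)=\psi_k(z)-\langle y,z\rangle+\psi_k^*(y)\ge0 .$$
By (14), $r$ is $5w$-Lipschitz. Since $\nabla P\psi_k=y+\nabla Pr$, equation (7) gives
$$\psi_{k+1}(z)\ge\langle y,z\rangle-\psi_k^*(y)+\eta f_k(y)+Pr(z)-\eta|\nabla Pr(z)|. \tag{15}$$

With $e$ as in (13), let $\bar r(t)=\mathbb E[r(z+s\xi)\mid\langle e,\xi\rangle=t]$. This function is nonnegative and $5ws$-Lipschitz. Pair the points $a-t$ and $a+t$ in (13), and use $\gamma(a-t)\ge\gamma(a+t)$:
$$\begin{aligned}
Pr(z)-\eta|\nabla Pr(z)|&=\frac1a\int_0^\infty t\,\big[\bar r(a-t)\gamma(a-t)-\bar r(a+t)\gamma(a+t)\big]\,dt\\
&\ge-\frac{10ws}a\int_0^\infty t^2\gamma(a+t)\,dt\ \ge\ -20w\eta\lambda\ \ge\ -\frac{5w\eta}T .
\end{aligned}$$
This holds for every $z$, so (15) yields
$$\psi_{k+1}^*(y)\le\psi_k^*(y)-\eta f_k(y)+5w\eta/T. \tag{16}$$

**Step 3: the generator term.** As in (11), the bound (14) gives $\mathbb EP\psi_k(Z)-\mathbb E\psi_k(Z)\le\frac12s^2w(K_k)\le s^2w$. Therefore
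$$\mathbb E\psi_{k+1}(Z)\le\mathbb E\psi_k(Z)+\eta\,\mathbb E_{\mu_k}f_k+s^2w .$$
Add the $\nu$-integral of (16) and use $s^2/\eta=\sqrt{2\log T/T}$. This proves (8).

Finally, sum (8) over $k<T$. We have $\mathcal E_\nu(\psi_0)=w$, $\mathcal E_\nu(\psi_T)\ge0$ and $1/(\eta T)=\sqrt{2\log T/T}$, which gives the bound on the average. ∎

## Appendix B. Related Work

### B.1 Literature on GANs

The question studied here comes from Takida et al. (2024). Earlier descent guarantees for functional GAN updates use a discriminator close to a prescribed function, such as the log density ratio (Johnson & Zhang, 2018) or an influence function (Chu et al., 2019). Zhou et al. (2019) observed that an accurate discriminator can have uninformative gradients, and Proposition 4.2(ii) builds on that phenomenon. Global convergence is known for restricted target families, such as those produced by one-layer generators (Kontonis et al., 2020).

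Weak discriminators can be boosted by reweighting an explicit density (Grover & Ermon, 2018; Alvarez-Melis et al., 2022). Hsieh et al. (2019) apply entropic mirror descent to GANs through a sampling subroutine. Update (6) acts directly on the generating map.

### B.2 Literature on Mirror Descent and Optimal Transport

The closest predecessor of Theorem 4.1 is due to Alvarez et al. (2004). They characterize Hessian metrics as those for which every field $p\mapsto p-q$ is exactly a gradient. Theorem 4.1 assumes only a sign condition, with no regularity of $D$ and no symmetry of $G$. Its first step follows Carathéodory's (1909) argument for the existence of entropy.

The equation $\dot\psi=f(\nabla\psi)$ is known when $f$ is the log density ratio. It is then a parabolic Monge–Ampère flow (Berman, 2020), which Deb et al. (2023) interpret as a mirror flow and Deb & Liang (2025) use for generative modeling. Those analyses concern smooth densities and regular potentials. Here the discriminator is an arbitrary Lipschitz function, the target may be singular, and the exact generator may jump. Strong convexity estimates related to (5) appear in Carlier et al. (2024).

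The exact step is a close relative of following the perturbed leader, whose link to regularization is explained by Abernethy et al. (2014). For nonconvex Lipschitz losses, Agarwal et al. (2019) proved sublinear regret with an optimization oracle and discussed GANs. Suggala & Netrapalli (2020) obtained regret of order $\sqrt T$ with polynomial factors in the dimension. The results above identify the optimal dependence on each set $K$ and, in function space, remove the oracle. Recursion (7) belongs to the family of nearly monotone schemes for Hamilton–Jacobi equations (Crandall & Lions, 1984; Fahim et al., 2011).

### B.3 Limitations

**Classification.** Theorem 4.1 concerns updates and divergences determined by the generator's law. It does not cover momentum or Lyapunov functions that depend on hidden weights.

**Convergence.** The bounds count functional updates, not running time, and the latent and output dimensions are equal. We do not analyze the error from fitting (6) with a finite network on finitely many latent samples. Last-iterate convergence is proved only for the exact step, and we do not know whether the logarithm in Theorem 6.1 is necessary. No experiments are reported.
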